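# Calibrated Advantage Learning: Action Gaps Suffice without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Advantage learning (AL) rests on the idea that control needs only the gaps between action values. Guarantees with general function approximation usually ask for much more, namely a class closed under the Bellman operator. We prove that the gaps are enough. Let $\mathcal G$ be any class that approximates the action gaps of every policy, with no assumption on state values. Our algorithm, calibrated advantage learning (CAL), finds an $\varepsilon$-optimal policy by ordinary online interaction. Its number of episodes is polynomial in the horizon, the number of actions, $\log|\mathcal G|$, $1/\varepsilon$, and either the coverability of the environment or the eluder dimension of $\mathcal G$. To our knowledge, such a guarantee was known only for linear classes, even when the class contains the full action values. From a fixed set of $n$ trajectories, the same method attains the rate $n^{-1/2}$ under single-policy coverage. The key is a smoothing coefficient that depends on the state and is learned from data.

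## 1 Introduction

Reinforcement learning in a large state space needs a function approximator. An approximator trained on its own predictions can amplify its errors at every step (Tsitsiklis and Van Roy 1996).

Advantage learning (Baird 1999; Bellemare et al. 2016) responds by enlarging the gaps between action values, since these gaps govern the quality of a greedy policy (Farahmand 2011). Its variants add entropy regularization (Kozuno, Uchibe, and Doya 2019; Vieillard, Pietquin, and Geist 2020) or smooth the update. In particular, smoothing advantage learning (SAL) of Gan, Zhang, and Tan (2022) gives up convergence speed for a smaller bound on the accumulated error.

However, these analyses bound performance by the errors made at each iteration, and leave open when those errors can be made small. The usual answer is Bellman completeness, which requires the class to contain the backup of each of its members. This concerns all members, including those unrelated to the task, and enlarging the class can destroy it. The question behind AL therefore remains: *if a class can merely represent action gaps, is efficient learning possible?*

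We show that it is, provided the class represents the gaps of every policy. This is a weakened form of the standard assumption of approximate policy iteration.

- **Online** (Theorem 3.2), polynomially many episodes suffice under bounded coverability or bounded eluder dimension. We use no completeness, density-ratio class, resets or state-value class.
- **Offline** (Theorem 3.3), trajectory data suffice to compete with each covered policy in a given policy class, at the rate $n^{-1/2}$.

Our method mixes a target policy with the behavior policy, using a learned coefficient $\omega(s)$ that keeps the evaluation weights bounded. The weights can mispredict where the policy goes, but only at states where actions hardly matter. A failed prediction therefore eliminates every member of $\mathcal G$ that claims a large gap at those states.

The results are statistical. CAL is a different algorithm from SAL, it enumerates $\mathcal G$, and its online bound has large exponents.

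## 2 Background

### 2.1 Notation and Basic Definitions

We consider an episodic Markov decision process (MDP) with horizon $H$, $A$ actions and finite, disjoint layers $\mathcal S_1,\dots,\mathcal S_H$. The number of states never enters our bounds. Rewards are nonnegative and sum to at most $1$ along any path. Every episode starts from a fixed initial distribution.

A *policy* is Markov and may be randomized. It has values $Q^\pi,V^\pi$, expected return $J(\pi)$, and state distribution $d_h^\pi$ at layer $h$. We set $V^\pi=0$ after layer $H$. The uniform policy is $u$, and $J^*=\max_\pi J(\pi)$.

For a function $f(s,a)$ we write
$$f(s,\pi)=\sum_a\pi(a|s)f(s,a),\qquad \bar f(s,a)=f(s,a)-f(s,u),\qquad |f|(s)=\max_a|f(s,a)|.$$
For a measure $m$ and a function $t$ on states, $m(t)=\sum_s m(s)t(s)$.

### 2.2 The Bellman Operator and Completeness

The optimal Bellman operator is $\mathcal TQ(s,a)=\mathbb E[r+\max_{a'}Q(s',a')\mid s,a]$. A class closed under $\mathcal T$ permits efficient online learning if either of the following quantities is small (Jin, Liu, and Miryoosefi 2021; Xie et al. 2023).

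- The *coverability* is $C_{\rm cov}=\max_h\sum_{s\in\mathcal S_h}\max_\pi d_h^\pi(s)$.
- The *eluder dimension* $\dim_E(\mathcal G,\alpha)$ (Russo and Van Roy 2013) is the greatest length of a sequence of state-action pairs $z_j$ with the following property for some $c\ge\alpha$. For each $j$, some $f\in\mathcal G-\mathcal G$ has $\sum_{i<j}f(z_i)^2\le c^2$ and $|f(z_j)|>c$.

Known ways to drop completeness for general classes add another assumption: low Bellman rank (Jiang et al. 2017), a class containing density ratios (Amortila et al. 2024), or resets (Mhammedi, Foster, and Rakhlin 2024). Offline, Xie and Jiang (2021) require the data to cover every transition distribution.

More is known when every $Q^\pi$ is *linear* in given features. Weisz, György, and Szepesvári (2023) proved online learnability. Tkachuk, Weisz, and Szepesvári (2024) proved offline learnability from trajectories that cover all policies. Mhammedi (2025), Ke, Zhang, and Wang (2026) and Zheng (2026) study computation in this setting. Fan (2026) does so under linear Bellman completeness.

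### 2.3 The Advantage Learning Operator and Gap Realizability

With $V(s)=\max_aQ(s,a)$, the SAL operator is $(1-\omega)Q+\omega\mathcal TQ+\alpha(Q-V)$, and $\omega=1$ gives AL. Its fixed point multiplies the gaps $V^*-Q^*$ by $\omega/(\omega-\alpha)$. The gaps $V-Q$ and the centered function $\bar Q$ determine each other, so we work with $\mathcal Q=\{\bar Q^\pi:\pi\text{ a policy}\}$.

**Definition 2.1 (Gap realizability).** Let $\mathcal G$ be a finite class of centered functions with values in $[-1,1]$, and let $0\in\mathcal G$. It is *$\kappa$-realizable* if every $q\in\mathcal Q$ is within $\kappa$ of some $g\in\mathcal G$ in sup norm.

Infinite classes enter through a sup-norm cover. The next definition, a relative of the sequential extrapolation coefficient of Xie et al. (2023), lets us treat coverability and eluder dimension together.

**Definition 2.2 (Gap dimension).** The gap dimension is *at most $D$ up to length $N$* if
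$$\sum_{j}m_j(|f_j|)\le\frac D\lambda+\lambda\sum_{i<j}m_i(|f_j|)\tag{1}$$
for every layer $h$, every $\lambda\in(0,1]$ and every sequence of at most $N$ pairs $(f_j,m_j)$. Here $f_j\in\mathcal G-\mathcal G$, and each $m_j\ge0$ is dominated by a mixture of the distributions $d_h^\pi$.

**Proposition 2.1.** *Inequality (1) holds with $D=4C_{\rm cov}$, and also with $D=32\dim_E(\mathcal G,1/N)+2$.*

All proofs are in the Appendix.

## 3 Methods

### 3.1 Calibrated Smoothing

We learn every auxiliary function with one known tool, a form of Blackwell's (1956) approachability theorem used in online multicalibration (Lee et al. 2022).

**Lemma 3.1 (Calibration).** *Let $X,Y$ be polytopes. Let $\mathcal L$ be a finite set of constraints $\ell(s,x,y)\in[-B,B]$, each affine in $x$ and affine in $y$. Suppose that for every $(s,y)$ some response $x$ makes all constraints nonpositive. From $n$ independent copies of $(s,y)$ one can compute a map $\hat x$ such that, with probability at least $1-|\mathcal L|e^{-\iota}$,*
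$$\mathbb E\,\ell(s,\hat x(s),y)\le3B\sqrt{\iota/n}\qquad\text{for all }\ell\in\mathcal L.$$

Fix a deterministic target policy $\pi$, a known behavior policy $\rho$ and a cap $K\ge1$. Put $L=2HK$ and $\varrho(s)=\rho(\pi(s)|s)$. We build a smoothed policy and trajectory weights
$$\tilde\pi=\omega\pi+(1-\omega)\rho,\qquad W_1=1,\qquad W_{h+1}=W_h+v(s_h)\big(\mathbf 1\{a_h=\pi(s_h)\}-\varrho(s_h)\big).\tag{2}$$
The functions $v,\omega$ and an auxiliary function $\zeta$ satisfy
$$|v|\le K,\qquad0\le\omega\le1,\qquad|\zeta|\le1-\omega.$$
The weights are additive, so $|W_h|\le L$.

Take $H+1$ batches of $n$ episodes from $\rho$. For $h=1,\dots,H$, apply Lemma 3.1 to batch $h$, with $(s,y)=(s_h,W_h)$ and $x=(v,\omega,\zeta)$. The constraints are, for $g\in\mathcal G$,
$$\pm\big(\omega y-v\varrho(s)\big)\big(g(s,\pi)-g(s,\rho)\big),\qquad\big((1-\omega)K\varrho(s)-\zeta y\big)|g|(s).\tag{3}$$
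If $|y|\le K\varrho(s)$, a response is $(y/\varrho(s),1,0)$, where $0/0=0$. Otherwise a response is $(0,0,\operatorname{sign}y)$. Finally, let $\hat J$ be the average of $\sum_hW_{h+1}r_h$ over the last batch.

Call a function $t$ on $\mathcal S_h$ *admissible* if $|t(s)|\le|q|(s)$ for all $s$ and some $q\in\mathcal Q$.

**Theorem 3.1.** *Let $\mathcal G$ be $\kappa$-realizable and let $\eta\ge3L(3\sqrt{\iota/n}+\kappa)$. Write $\mathbb E$ for expectation over a behavior episode. With probability at least $1-5H|\mathcal G|e^{-\iota}$, the following hold for all $h$.*

1. *$|\hat J-J(\tilde\pi)|\le2H\eta$.*
2. *$|\mathbb E[W_ht(s_h)]-d_h^{\tilde\pi}(t)|\le2H\eta$ for every admissible $t$.*
3. *For every $q\in\mathcal Q$, the function $t=(1-\omega)|q|$ satisfies*
$$K\,\mathbb E\big[\mathbf 1\{a_h=\pi(s_h)\}\,t(s_h)\big]\le d_h^{\tilde\pi}(t)+3H\eta.$$

No coverage is assumed here. The smoothed policy is always evaluated accurately, and the errors add across layers instead of multiplying. Part 2 says that the weights are correct wherever actions matter. Part 3 says that, among such states, smoothing occurs only where the data are scarce.

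**Remark 3.1.** The first constraint in (3) is a balance equation, as in minimax weight learning (Uehara, Huang, and Jiang 2020). The centered action indicator removes the state value, as in g-estimation (Robins 2004). Huang, Chen, and Jiang (2023) clip density ratios layer by layer. Admissible functions, and the idea of learning which states can be ignored, come from the linear analysis of Weisz, György, and Szepesvári (2023).

### 3.2 Sample Complexity of CAL

Given $\varepsilon,\delta\in(0,1)$ and $D\ge1$, set
$$\Lambda=\frac{2^{10}H^3D^2}{\varepsilon^2},\qquad K=16\Lambda A^2H^2,\qquad L=2HK,\qquad N=\Big\lceil\frac{16HLD}{\varepsilon}\Big\rceil,$$
$$\eta=\frac{\varepsilon}{200NH^2},\qquad\iota=\ln\frac{15NH|\mathcal G|^2}{\delta},\qquad n=\big\lceil(18L/\eta)^2\iota\big\rceil.$$

**Algorithm 1 (CAL).** Initially all of $\mathcal G$ is active. Each step below draws its own batches of $n$ episodes. For $j=1,\dots,N$:

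1. **Imitate the past.** A *replay episode* draws $i\in[N]$ and $h'\in[H]$ uniformly. If $i<j$, it follows $\pi_i$ before layer $h'$ and $u$ from then on. Otherwise it follows $u$ throughout.

   At each layer $h$, apply Lemma 3.1 to replay episodes. Here $x,y$ lie in the simplex, $y$ is the indicator vector of $a_h$, and the constraints are $\pm\sum_a(x_a-y_a)g(s,a)$ for $g\in\mathcal G$. A response is $x=y$. Call the resulting policy $\rho_j^0$, and set
$$\rho_j=\Big(1-\frac1{2H}\Big)\rho_j^0+\frac1{2H}u.$$

2. **Smooth.** Using $H+1$ shared batches from $\rho_j$, smooth the greedy policy of each $g\in\mathcal G$. With that policy's $\hat J,W,\omega$, compute on the last batch
$$U(g)=\hat J+2\sum_h\hat{\mathbb E}\big[W_h(1-\omega(s_h))\,|g|(s_h)\big].$$

3. **Select.** Let $g_j$ maximize $U$ among the active functions. Denote its smoothed policy, coefficient, weights and estimate by $\pi_j,\omega_j,W^j,\hat J_j$.

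4. **Compare prediction with experience.** For each $h$, generate $(s,y)$ by a fair coin. Either run $\rho_j$ and take $(s_h,W_h^j)$, or run $\pi_j$ and take $(s_h,-1)$. Apply Lemma 3.1 with $x=(\sigma,\zeta)\in[0,L]\times[-1,1]$ and the constraints
$$\big((1-\omega_j(s))y-\sigma\big)|g_j|(s),\qquad(\sigma-\zeta y)|g|(s)\quad(g\in\mathcal G).\tag{4}$$
A response is $(|y|,\operatorname{sign}y)$. Define the measures
$$m_{j,h}=\tfrac12\sigma\cdot(d_h^{\rho_j}+d_h^{\pi_j}),\qquad b_{j,h}=(1-\omega_j)\cdot d_h^{\pi_j}.$$

5. **Eliminate.** Estimate $m_{j,h}(|g|)$ and $b_{j,h}(|g|)$ for all $g$. An active $g$ stays active only if, for every $h$,
$$\hat m_{j,h}(|g|)\le3H\eta,\qquad\sum_{i\le j}\hat b_{i,h}(|g|)\le3NHD/\Lambda.\tag{5}$$

Stop early if no function is active. Return the $\pi_j$ with the largest $\hat J_j$.

**Theorem 3.2 (Online learning).** *Suppose the gap dimension is at most $D$ up to length $N$, and $\mathcal G$ is $\kappa$-realizable with*
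$$\kappa\le\frac\eta{6L}=\Theta\Big(\frac{\varepsilon^6}{A^4H^{15}D^5}\Big).$$
*With probability at least $1-\delta$, CAL returns a policy $\hat\pi$ with $J(\hat\pi)\ge J^*-\varepsilon$. The number of episodes is at most*
$$6NHn=O\big(A^{10}H^{38}D^{13}\varepsilon^{-15}\log(NH|\mathcal G|/\delta)\big).$$

By Proposition 2.1, the theorem applies to arbitrary gap-realizable classes in coverable MDPs. In that case enlarging the class costs only a logarithm and cannot invalidate the assumption. It also applies to arbitrary MDPs when the gap class has small eluder dimension.

**Remark 3.2.** The two tests in (5) do different jobs. The measure $b_{j,h}$ records real visits to poorly covered states. The measure $m_{j,h}$ records where the weights mispredicted the visits of $\pi_j$. True gaps nearly vanish there, so one experiment tests every member of $\mathcal G$, including members whose greedy policies were never run.

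**Remark 3.3.** Realizability for the optimal policy alone would not suffice. A linear $Q^*$ can require exponentially many samples with polynomially many actions (Weisz, Szepesvári, and György 2022). For linear classes containing every $Q^\pi$, the bound of Weisz, György, and Szepesvári (2023) is sharper than ours and does not depend on $A$.

### 3.3 Performance Bound for a Fixed Dataset

Now suppose we are given $(H+1)n$ independent, identically distributed episodes and a finite set $\Pi$ of deterministic policies. For $C\ge1$, call $\pi$ *covered* if
$$d_h^\pi(s)\le C\,\Pr\big(s_h=s,\ a_h=\pi(s)\big)\qquad\text{for all }h,s.$$
We consider two settings.

- **(a)** The behavior policy is Markov and known, and $\mathcal G$ is $\kappa$-realizable.
- **(b)** The behavior is unknown and may depend on the history. The class $\mathcal G$ is instead a finite set of $[0,1]$-valued functions that approximates every $Q^\pi$ within $\kappa$.

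Smooth every $\pi\in\Pi$ with $K=8HC$. In setting (b), use the variant in Appendix A.4. Let $\hat J(\pi)$ be the resulting estimate, and let $\hat\pi$ be the smoothed policy with the largest estimate.

**Theorem 3.3 (Offline learning).** *In either setting, put*
$$\eta=48CH^2\Big(3\sqrt{\ln(5H|\mathcal G||\Pi|/\delta)/n}+\kappa\Big).$$
*With probability at least $1-\delta$, every covered $\pi\in\Pi$ satisfies*
$$|\hat J(\pi)-J(\pi)|\le4H\eta,\qquad J(\hat\pi)\ge J(\pi)-6H\eta.$$

The bound has the optimal rate in $n$, is linear in the approximation error, and has no explicit dependence on $A$. One may take $\Pi$ to be the greedy policies of $\mathcal G$, one of which is $2H\kappa$-optimal.

**Remark 3.4.** Two lower bounds lie close to this theorem. With isolated transitions in place of trajectories, realizability of every $Q^\pi$ and coverage of every policy are insufficient (Foster et al. 2022). With trajectories, realizability of only the target's $Q^\pi$ is insufficient for evaluation (Jia et al. 2024). Theorem 3.3 shows that trajectories and all-policy realizability together suffice, with no linear structure.

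## 4 Examples

We illustrate the scope of the assumptions with three examples.

**Simple action effects in a complex environment.** Suppose
$$P(s'|s,a)=P^0(s'|s)+\langle\phi(s,a),\mu(s')\rangle,\qquad\mathbb E[r_h|s,a]=r^0(s)+\langle\phi(s,a),\theta_h\rangle.$$
Here $P^0$ and $r^0$ are arbitrary. The feature map $\phi$ is centered, takes values in the unit ball of $\mathbb R^d$, and is an unknown member of a class $\Phi$. At each layer $\bar Q^\pi$ is linear in $\phi$. If the coefficients have norm at most $B$, a cover has $\log|\mathcal G|=O(\log|\Phi|+dH\log(2+B/\kappa))$.

Replacing $u$ by $\pi$ one layer at a time shows that the distributions $d_h^\pi$ span a space of dimension at most $dH+1$. A maximum-volume basis among them expresses the others with coefficients in $[-1,1]$, so $C_{\rm cov}\le dH+1$. Theorem 3.2 therefore applies, although $V^*$ is arbitrary and the transition matrix may have full rank.

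**Some dimension bound is needed.** Take a binary tree with one hidden rewarding leaf. Every $\bar Q^\pi$ vanishes off the path to that leaf, and on the path it is determined by $H$ numbers. Thus $\log|\mathcal G|=O(H\log(2/\kappa))$, yet finding the leaf takes $\Omega(2^H)$ episodes.

**Setting (a) needs the behavior policy.** The following example is of the type given by Robins and Ritov (1997). Let $H=1$, let $s$ be uniform, and give each state a hidden fair sign $z(s)$. The behavior picks $a\in\{0,1\}$ with $\Pr(a=1|s)=\frac12+\frac14z(s)$. The reward is Bernoulli with mean $\frac12+\theta(a-\frac12-z(s))$, where $\theta=\pm\frac14$.

Then $|\mathcal G|=3$ and $C=4$. Until a state repeats, $a$ and $r$ are independent fair bits under both values of $\theta$. Finding the better action therefore takes $\Omega(\sqrt{|\mathcal S_1|})$ samples.

## 5 Conclusion

A class that represents the action gaps of every policy supports sample-efficient reinforcement learning without Bellman completeness. This holds online under bounded coverability or eluder dimension, and offline under single-policy coverage. Both results rest on smoothing with a calibrated, state-dependent coefficient. The optimal online rate remains open, as does an implementation that avoids enumerating the class.

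## Appendix

### A.1 Proof of Proposition 2.1

Put $\varphi_j=|f_j|-\lambda\sum_{i>j}|f_i|$. We must show $\sum_jm_j(\varphi_j)\le D/\lambda$.

*Coverability.* Fix $s$, and let $j_0$ be the first index with $\varphi_{j_0}(s)>0$, if there is one. Since $|f_j|\le2$, we have $\sum_{i>j_0}|f_i|(s)<2/\lambda$. Hence $\sum_j\varphi_j(s)_+\le2+2/\lambda\le4/\lambda$. Multiply by $\max_\pi d_h^\pi(s)$ and sum over $s$.

*Eluder dimension.* Let $d=\dim_E(\mathcal G,1/N)$, let $s_j$ maximize $\varphi_j$, and put $x_j=|f_j|(s_j)$. Each $m_j$ has mass at most $1$, so it suffices to bound $\sum x_j$ over the indices with $\varphi_j(s_j)>0$. Those with $x_j\le2/N$ contribute at most $2$. Each of the others has $x_j\in(c,2c]$ for a dyadic $c\in(1/N,1]$.

Suppose $T$ indices share the value $c$. Over these indices, $\sum_{j<i}|f_i|(s_j)\le2cT/\lambda$. Keep each independently with probability $\lambda/4$. Then delete every kept $i$ for which the sum of $|f_i|(s_j)$ over kept $j<i$ exceeds $c$. The expected number deleted is at most $(\lambda/4)^2\cdot2T/\lambda=\lambda T/8$, so in some outcome at least $\lambda T/8$ indices remain.

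Pair each remaining $s_j$ with an action attaining $x_j$. This gives an eluder sequence at scale $c$, so $T\le8d/\lambda$. Summing $2cT$ over $c$ gives at most $32d/\lambda$. ∎

### A.2 Proof of Lemma 3.1

We may assume $\iota\ge\ln|\mathcal L|$. Process the samples in order, keeping an exponential-weights distribution $P_i$ on $\mathcal L$. By the minimax theorem and the response condition, for every $s$ there is a point $x_i(s)$ with
$$\max_y\sum_\ell P_i(\ell)\,\ell(s,x_i(s),y)\le0.$$
Give $\ell$ the gain $\ell(s_i,x_i(s_i),y_i)$. With gains in $[-B,B]$, exponential weights has regret at most $B\sqrt{2n\ln|\mathcal L|}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). The weighted gains are nonpositive, so every total gain is at most $B\sqrt{2n\iota}$.

The map $x_i$ depends only on earlier samples. By the Azuma–Hoeffding inequality, the sum of the conditional expected gains of $\ell$ exceeds its total gain by at most $B\sqrt{2n\iota}$, except with probability $e^{-\iota}$. Take $\hat x=\frac1n\sum_ix_i$. Affinity in $x$ and a union bound give the claim. ∎

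### A.3 Two Identities

For any way of choosing actions, any policy $\pi$ and any $k\le H+1$, telescoping gives
$$\mathbb E\Big[\sum_{h<k}r_h+V^\pi(s_k)\Big]-J(\pi)=\sum_{h<k}\mathbb E\big[\bar Q^\pi(s_h,a_h)-\bar Q^\pi(s_h,\pi)\big].\tag{6}$$

**Lemma A.1.** *Let $t$ be admissible on $\mathcal S_k$, and let $\pi^0$ be any policy. There are policies $\pi',\pi''$ that equal $\pi^0$ before layer $k$ and satisfy $V^{\pi'}-V^{\pi''}=t$ on $\mathcal S_k$. Consequently $J(\pi')-J(\pi'')=d_k^{\pi^0}(t)$, and before layer $k$,*
$$(Q^{\pi'}-Q^{\pi''})(s,a)=\mathbb E^{\pi^0}[t(s_k)\mid s,a].$$

*Proof.* Suppose $|t|\le|\bar Q^\pi|$. Put $R(s)=\max_aQ^\pi(s,a)-\min_aQ^\pi(s,a)$, so that $R\ge|t|$. Both policies follow $\pi$ after layer $k$. At layer $k$, the policy $\pi'$ takes a best action for $Q^\pi$ with probability $t_+/R$, and a worst action otherwise. Define $\pi''$ in the same way with $t_-$. Their values differ by $t_+-t_-=t$. ∎

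### A.4 Proof of Theorem 3.1

The constraints (3) are bounded by $3L$ and are $3L$-Lipschitz in $g$. By Lemma 3.1 and realizability, their expectations are at most $\eta$ for every $g\in\mathcal G\cup\mathcal Q$. By Hoeffding's inequality, $\hat J$ is within $\eta$ of its mean. The total failure probability is at most $(3H|\mathcal G|+2)e^{-\iota}$.

Let $Q$ be the action value of any policy. Averaging (2) over $a_h\sim\rho$ gives
$$\mathbb E\big[W_{h+1}Q(s_h,a_h)-W_hQ(s_h,\tilde\pi)\big]=\mathbb E\big[(v\varrho-\omega W_h)\big(\bar Q(s_h,\pi)-\bar Q(s_h,\rho)\big)\big].$$
By the first constraint,
$$\big|\mathbb E[W_{h+1}Q(s_h,a_h)-W_hQ(s_h,\tilde\pi)]\big|\le\eta.\tag{7}$$

Let $\pi'$ equal $\tilde\pi$ before layer $k$, and put
$$\Psi_h=\mathbb E\Big[\sum_{i<h}W_{i+1}r_i+W_hV^{\pi'}(s_h)\Big].$$
Then $\Psi_1=J(\pi')$. For $h<k$, the difference $\Psi_{h+1}-\Psi_h$ is the expectation in (7) with $Q=Q^{\pi'}$. Hence
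$$|\Psi_k-J(\pi')|\le H\eta.\tag{8}$$

Taking $k=H+1$ proves part 1. For part 2, apply (8) to the two policies of Lemma A.1 with $\pi^0=\tilde\pi$, and subtract.

For part 3, the second constraint bounds the left side by $\mathbb E[W_h\zeta|q|]+\eta$. The function $\zeta|q|$ is admissible and is at most $t$. Part 2 now gives the claim. ∎

**The variant for setting (b).** Take $W_1=1$ and $W_{h+1}=v(s_h,a_h)$. The decision at a state is $x=(v,\omega,\xi)$, where $v\in[0,K]^A$, $\omega\in[0,1]$, and $\xi\in\mathbb R_+^A$ has sum $1-\omega$. Set $\tilde\pi=\omega\pi+\xi$.

The outcome is $y=(w,e)$, where $w=W_h\in[0,K]$ and $e$ is the indicator vector of $a_h$, viewed as a point of the simplex. The constraints are, for $g\in\mathcal G$,
$$\pm\Big(w\,g(s,\tilde\pi)-\sum_ae_av_ag(s,a)\Big),\qquad(1-\omega)(Ke_{\pi(s)}-w)\,|\bar g|(s).$$
Each is affine in $x$ and affine in $y$. There is always a response:

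- If $w\le Ke_{\pi(s)}$, take $\omega=1$, $v_{\pi(s)}=w/e_{\pi(s)}$, and $v_a=0$ for the other actions.
- Otherwise take $\omega=0$, $\xi=e$ and $v\equiv w$.

These constraints are again bounded by $3L$ and $3L$-Lipschitz in $g$. The first gives (7) directly. The second gives the inequality used for part 3, with $\zeta=1-\omega$. The rest of the proof uses no property of the behavior, so all three conclusions hold.

### A.5 Proof of Theorem 3.2

The parameters satisfy $\eta\ge3L(3\sqrt{\iota/n}+\kappa)$, so $\kappa\le\eta$. They also satisfy $N\ge\Lambda\ge16HD/\varepsilon$ and
$$\eta\le\frac{\varepsilon^2}{3200H^3LD}=\frac D{100\Lambda^2A^2H^3}.\tag{9}$$

Each round uses at most $(4H+2)n\le6Hn$ episodes. It has $|\mathcal G|$ smoothings, $2H$ other uses of Lemma 3.1, and $3H|\mathcal G|$ other sample means. Conditionally on the past, these fail with total probability at most $15H|\mathcal G|^2e^{-\iota}=\delta/N$.

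We work on the event that none fails. All constraints then have expectation at most $\eta$ for $g\in\mathcal G\cup\mathcal Q$. Each sample mean is within $\eta$ of its expectation, even if $g$ is replaced in that expectation by a function within $\kappa$ of it.

Let $q^*=\bar Q^*$, and choose $g^*\in\mathcal G$ within $\kappa$ of it.

**Step 1: $g^*$ passes the first test.** For the pair $(s,y)$ of the comparison step and any $t$,
$$2\,\mathbb E[y\,t(s)]=\mathbb E^{\rho_j}[W_h^jt(s_h)]-d_h^{\pi_j}(t).\tag{10}$$
The function $\zeta|q^*|$ is admissible. By (4), (10) and Theorem 3.1(2),
$$m_{j,h}(|q^*|)\le\mathbb E[y\zeta|q^*|]+\eta\le2H\eta.$$
Therefore $\hat m_{j,h}(|g^*|)\le3H\eta$.

**Step 2: $g^*$ passes the second test.** Fix a layer $k$. On $\mathcal S_k$ put $t_j=(1-\omega_j)|q^*|$, and let $z_j=d_k^{\pi_j}(t_j)=b_{j,k}(|q^*|)$. Let $p_j$ be the law of $s_k$ in a replay episode of round $j$.

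We first show that $p_j(t_j)$ is small compared with $z_j$. Apply (6) along replay episodes to the two policies of Lemma A.1 with $\pi^0=\rho_j^0$. The imitation constraints give
$$p_j(t_j)\le d_k^{\rho_j^0}(t_j)+2H\eta\le2d_k^{\rho_j}(t_j)+2H\eta,$$
where we used $(1-\frac1{2H})^H\ge\frac12$. Since $\rho_j(a|s)\ge1/(2AH)$, Theorem 3.1(3) gives $d_k^{\rho_j}(t_j)\le2AH(z_j+3H\eta)/K$. Hence
$$p_j(t_j)\le\frac{z_j}{4\Lambda AH}+3H\eta.\tag{11}$$

Next, before layer $k$, define $F_j(s,a)=\mathbb E^u[t_j(s_k)\mid s,a]\ge0$. By Lemma A.1, some $f_j\in\mathcal G-\mathcal G$ is within $2\kappa$ of $\bar F_j$ on these layers. Apply (6) along $\pi_j$ to the two policies of that lemma, and use $d_k^u\le Hp_j$. This gives
$$z_j=d_k^u(t_j)+\sum_{h<k}d_h^{\pi_j}\big(\bar F_j(\cdot,\pi_j)\big)\le Hp_j(t_j)+\sum_{h<k}d_h^{\pi_j}(|f_j|)+2H\kappa.\tag{12}$$

Nonnegativity gives $|\bar F_j|\le A\,F_j(\cdot,u)$. Moreover, $d_h^{\pi_i}(F_j(\cdot,u))$ is the mean of $t_j(s_k)$ when $\pi_i$ is followed before layer $h$ and $u$ from then on. For $i<j$, replay makes this choice with probability $1/(NH)$. Thus
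$$\sum_{h<k}\sum_{i<j}d_h^{\pi_i}(|f_j|)\le ANH\,p_j(t_j)+2NH\kappa.\tag{13}$$

Sum (12) over the rounds completed so far. Apply (1) at each layer with $\lambda=\Lambda/N$, and then use (13) and (11):
$$\sum_jz_j\le\frac{NHD}\Lambda+2\Lambda AH\sum_jp_j(t_j)+4N\Lambda H\kappa\le\frac{NHD}\Lambda+\frac12\sum_jz_j+10N\Lambda AH^2\eta.$$
Rearrange and add the estimation errors. By (9),
$$\sum_j\hat b_{j,k}(|g^*|)\le\frac{2NHD}\Lambda+21N\Lambda AH^2\eta\le\frac{3NHD}\Lambda.$$
So $g^*$ stays active, and all $N$ rounds take place.

**Step 3: the loss in one round.** Let $\tilde\pi$ and $\omega$ come from smoothing the greedy policy of $g^*$ in round $j$. Relative to $V^*$, its greedy action loses at most $2\kappa$, and any action loses at most $2|q^*|$. By (6) and Theorem 3.1(1,2),
$$J^*\le J(\tilde\pi)+2H\kappa+2\sum_hd_h^{\tilde\pi}\big((1-\omega)|q^*|\big)\le U(g^*)+10H^2\eta.$$

For the selected function, (10) and the first constraint in (4) give
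$$\mathbb E^{\rho_j}\big[W_h^j(1-\omega_j)|g_j|\big]\le b_{j,h}(|g_j|)+2m_{j,h}(|g_j|)+2\eta.$$
Hence $U(g_j)\le J(\pi_j)+8H\eta+\sum_h\big[2b_{j,h}(|g_j|)+4m_{j,h}(|g_j|)\big]$. Since $U(g^*)\le U(g_j)$,
$$J^*-J(\pi_j)\le18H^2\eta+\sum_h\big[2b_{j,h}(|g_j|)+4m_{j,h}(|g_j|)\big].\tag{14}$$

**Step 4: summation.** The function $g_j$ passed all earlier tests. By (5) and (9),
$$\sum_{i<j}b_{i,h}(|g_j|)\le\frac{4NHD}\Lambda,\qquad m_{i,h}(|g_j|)\le4H\eta\quad(i<j).$$
Since $0\in\mathcal G$, we may take $f_j=g_j$ in (1). With the measures $b_{j,h}$ and $\lambda=16HD/(\varepsilon N)$,
$$\frac1N\sum_jb_{j,h}(|g_j|)\le\frac\varepsilon{16H}+\frac{64H^2D^2}{\varepsilon\Lambda}=\frac\varepsilon{8H}.$$
With the measures $m_{j,h}/L$ and $\lambda=1$,
$$\frac1N\sum_jm_{j,h}(|g_j|)\le\frac{LD}N+4NH\eta\le\frac\varepsilon{16H}+\frac\varepsilon{50H}.$$

The average of (14) is therefore at most $(0.09+0.25+0.33)\varepsilon$. By Theorem 3.1(1), choosing the largest $\hat J_j$ loses at most a further $4H\eta\le0.02\varepsilon$. ∎

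### A.6 Proof of Theorem 3.3

Here $3L=48CH^2$. By a union bound, Theorem 3.1 or its variant holds for all $\pi\in\Pi$ with probability at least $1-\delta$. Fix a covered $\pi$, and put
$$Z=\sup_{h,\;q\in\mathcal Q}d_h^\pi\big((1-\omega)|q|\big).$$

In both settings $|q(s,\pi)-q(s,\tilde\pi)|\le2(1-\omega(s))|q|(s)$. Let $\pi'$ equal $\tilde\pi$ before layer $k$. Applying (6) along $\pi$ gives
$$\Big|\mathbb E^\pi\Big[\sum_{h<k}r_h+V^{\pi'}(s_k)\Big]-J(\pi')\Big|\le2(k-1)Z.\tag{15}$$
By Lemma A.1, it follows that $|d_k^\pi(t)-d_k^{\tilde\pi}(t)|\le4(H-1)Z$ for every admissible $t$. In particular, $t=(1-\omega)|q|$ satisfies $d_k^{\tilde\pi}(t)\le4HZ$.

For this $t$, coverage and Theorem 3.1(3) give
$$d_k^\pi(t)\le\frac CK\big(d_k^{\tilde\pi}(t)+3H\eta\big)\le\frac Z2+\frac{3\eta}8.$$
Taking the supremum yields $Z\le3\eta/4$.

With $k=H+1$, inequality (15) now gives $|J(\pi)-J(\tilde\pi)|\le\frac32H\eta$. Together with Theorem 3.1(1), this proves $|\hat J(\pi)-J(\pi)|\le4H\eta$.

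Theorem 3.1(1) also holds for the returned policy, whether or not its target is covered. Therefore
$$J(\hat\pi)\ge\hat J(\pi)-2H\eta\ge J(\pi)-6H\eta.\qquad∎$$
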